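# Longest common subsequence classifiers are asymptotically Bayes-optimal on stationary sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** A string $p$ and a threshold $k$ define a classifier that accepts the strings sharing a subsequence of length $k$ with $p$. Higa, Inenaga, Bannai and Takeda introduced these classifiers and proved that finding the best one is NP-hard. We show that, over a fixed alphabet, they are universal for stationary data. Let the positive and negative strings have length $n$ and come from any two stationary sources. For every continuous convex score function, the score of the best such classifier tends, as $n\to\infty$, to the optimum over all decision rules. A randomized polynomial-time algorithm attains this limit as both $n$ and the number of examples grow. Substring, subsequence and episode patterns do not attain it, even for mixtures of memoryless sources. The proof encodes an arbitrary linear classifier on $q$-gram frequencies in one random string, which reproduces it on long inputs outside a small margin. It also follows that an ergodic source is determined by its longest common subsequence rates against periodic strings.

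## 1 Introduction

Optimal pattern discovery looks for a single pattern that distinguishes a positive set of strings from a negative set. Subsequence patterns [2] and episode patterns [3] are typical choices. Higa et al. [1] proposed instead to classify a string by its *relatedness* to a reference string, measured for instance by a longest common subsequence (LCSeq). They expected such classifiers to succeed on data for which no good pattern exists. They also proved that finding the best one is NP-hard.

This leaves two questions. How much accuracy is lost by requiring the classifier to be one string? And can a good string be found efficiently on data from a natural source? We answer both for long strings from stationary sources over a fixed alphabet.

Our main tool, Theorem 1, converts any weighting of $q$-grams into one random string. Whether an input is a subsequence of that string is then governed by the average weight of its $q$-grams. This has the following consequences.

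- If $m$ strings of length $n$ are separated with margin $\gamma$ by their $q$-gram frequencies, and $n\ge 2^{O(q)}\gamma^{-2}\log m$, then a perfect LCSeq classifier exists and can be found in expected polynomial time (Theorem 2).
- For any two stationary sources and any continuous convex score, the best LCSeq classifier approaches the Bayes-optimal score as $n\to\infty$. A polynomial-time learner does so as well when the sample also grows (Theorems 3 and 4). No ergodicity or mixing is assumed.
- Distinct ergodic sources have different LCSeq rates against some periodic string (Theorem 5).

Quantitatively, on stationary data one string applied to $n$ characters does as well, up to $o(1)$, as an arbitrary rule applied to $c\log n$ characters. The order $\log n$ is optimal (Theorem 6). In contrast, there are perfectly separable stationary sources on which every episode pattern is asymptotically little better than guessing (Theorem 7). This confirms the expectation of [1] for the pattern classes that LCSeq classifiers generalize.

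Earlier work on classification by a supersequence treats the hardness of finding a consistent one [4, 5] and the VC dimension [6]. Koyano et al. [7] classify with a single sphere in the space of strings and study its asymptotic optimality as the sample grows. Classification by $q$-gram statistics is classical [8, 9], and universal string kernels are known [10]. Those classifiers store a table or a weighted collection of strings, whereas ours is a single subsequence test.

Our construction uses two known facts. The probability that a uniformly random string contains a given subsequence depends only on the lengths [11], and the Möbius function of the subsequence order is explicit [12]. We use the second fact to perturb the first in a prescribed way.

## 2 Preliminaries

### 2.1 Notations

Let $\Sigma\supseteq\{0,1\}$ be an alphabet of size $\sigma$, regarded as a constant in asymptotic statements. The empty string is $\varepsilon$. We write $v\preceq w$ if $v$ is a subsequence of $w$. The bracket $[E]$ is 1 if $E$ holds and 0 otherwise.

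**Definition 1.** For $h:\Sigma^q\to[0,1]$ and a string $s$, let
$$F_h(s)=\sum_{i=1}^{|s|-q+1}h(s[i..i+q-1]).$$
For $|s|\ge q$, let $\bar h(s)=F_h(s)/(|s|-q+1)$. Nonempty sets $S,T\subseteq\Sigma^n$ have *$q$-gram margin* $\gamma>0$ if, for some $h$ and $\theta$, we have $\bar h\ge\theta+\gamma$ on $S$ and $\bar h\le\theta-\gamma$ on $T$.

Throughout, $B_q=64(\sigma+1)(2\sigma+1)^q$.

### 2.2 Classifiers and Patterns

Let $lcseq(p,s)$ be the length of a longest common subsequence of $p$ and $s$. Let $wlcseq^d(p,s)$ be the maximum of $lcseq(p,v)$ over the substrings $v$ of $s$ with $|v|\le d$. Under either measure, the classifier $\langle p,k\rangle$ accepts $s$ if the measure is at least $k$ [1]. It is *perfect* for $S,T$ if it accepts all of $S$ and none of $T$.

An *episode pattern* $\langle p,d\rangle$ matches $s$ if $p$ is a subsequence of a substring of $s$ of length at most $d$. Substring patterns ($d=|p|$) and subsequence patterns ($d\ge|s|$) are special cases.

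*Remark 1.* Under $lcseq$, the classifier $\langle p,n\rangle$ accepts $s\in\Sigma^n$ exactly when $s\preceq p$. Equivalently, the edit distance between $s$ and $p$ is at most $|p|-n$. Our results on $\langle p,n\rangle$ therefore also hold for classification by a single edit-distance ball.

### 2.3 Sources and Score Function

A *source* is a probability distribution on infinite strings. It is *stationary* if deleting the first character does not change it. For $A\subseteq\Sigma^n$, we write $P(A)$ for the probability that the first $n$ characters form a string in $A$.

Let $P$ and $Q$ be the positive and negative sources. Let $f:[0,1]^2\to\mathbb R$ be continuous and convex. Examples, for fixed class proportions, are accuracy, the $\chi^2$ value, information gain and Gini gain [13]. As in [1], one evaluation of $f$ takes unit time. Let $\omega$ be the modulus of continuity of $f$ in the maximum norm.

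**Definition 2.** The *score* of a set $A$ is $f(P(A),Q(A))$. Let $f_n^*$ be the maximum score of a subset of $\Sigma^n$. The *Bayes-optimal score* $f^*$ is the supremum of the score over all measurable sets of infinite strings. Let $score_n(p)$ be the score of $\{s\in\Sigma^n: s\preceq p\}$.

Every measurable set can be approximated under $P+Q$ by sets depending on finitely many characters. Hence $f_n^*$ increases to $f^*$.

## 3 Encoding a $q$-gram Classifier in One String

This section proves the following theorem. The distribution of $p$ in it does not depend on the input $s$.

**Theorem 1.** *Let $n\ge q\ge1$, $h:\Sigma^q\to[0,1]$ and $\theta\in[0,1]$. There is a random string $p$ with $\mathbb E|p|\le2\sigma n$ and the following property. For every $s\in\Sigma^n$, with $\beta=|\bar h(s)-\theta|/B_q$, we have with probability at least $1-2e^{-\beta^2n}$ that*
$$lcseq(p,s)=n\quad\text{if }\bar h(s)>\theta,\qquad\quad lcseq(p,s)<(1-\beta^3)n\quad\text{if }\bar h(s)<\theta.$$
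*For rational $h$ and $\theta$, the string $p$ can be drawn in expected time polynomial in $n$ and their size.*

The string $p$ will be a concatenation of independent random blocks. We assign a cost to each position of $s$. We then choose the block distribution so that each block, in the greedy embedding of $s$ into $p$, consumes an expected cost almost exactly equal to 1.

### 3.1 Prescribing Subsequence Probabilities

Write $u=a_1^{r_1}\cdots a_b^{r_b}$ as a product of maximal runs. Define integers $\mu(w,u)$ by expanding the formal product
$$\prod_{i=1}^b\left(a_i^{r_i}-a_i^{r_i-1}\right)=\sum_w\mu(w,u)\,w. \tag{1}$$
The next lemma is Björner's formula for the Möbius function of the subsequence order [12]. We include a short proof.

**Lemma 1 ([12]).** *For all strings $u$ and $v$, $\ \sum_w\mu(w,u)[v\preceq w]=[v=u]$.*

*Proof.* We use induction on the number of runs of $u$. The case $u=\varepsilon$ is clear. Let $u=a^ru'$, where $r\ge1$ and $u'$ does not begin with $a$.

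If $v$ does not begin with $a^r$, then $[v\preceq a^rz]=[v\preceq a^{r-1}z]$ for every $z$, and both sides of the claim vanish. If $v=a^rv'$, then
$$[v\preceq a^rz]-[v\preceq a^{r-1}z]=[v'\preceq z]-[av'\preceq z].$$
Multiply by $\mu(z,u')$ and sum over $z$. By induction the result is $[v'=u']-[av'=u']=[v=u]$. □

Draw symbols uniformly from $\Sigma$ together with one stop symbol, until the stop symbol appears. The resulting string has distribution $\nu_0(w)=(\sigma+1)^{-|w|-1}$. It contains a given $v$ as a subsequence with probability $2^{-|v|}$, since each awaited character precedes the stop symbol with probability $1/2$. All these probabilities can be adjusted independently.

**Lemma 2.** *Let $\xi:\Sigma^*\to\mathbb R$ have finite support, with $\xi(\varepsilon)=0$ and*
$$\sum_{\ell\ge1}(2\sigma+1)^\ell\max_{|u|=\ell}|\xi(u)|\le\frac1{\sigma+1}.$$
*Then $\nu(w)=\nu_0(w)+\sum_u\xi(u)\mu(w,u)$ is a probability distribution with $\nu\le2\nu_0$. A string $W$ drawn from $\nu$ satisfies $\Pr(v\preceq W)=2^{-|v|}+\xi(v)$ for every $v$.*

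*Proof.* Distinct terms of (1) delete distinct sets of positions of $u$. Thus $|\mu(w,u)|$ is at most the number of position sets of $u$ that spell $w$. For $|w|=j$, the binomial theorem gives
$$\sum_{|u|=\ell}|\mu(w,u)|\le\binom\ell j\sigma^{\ell-j}\le\frac{(2\sigma+1)^\ell}{(\sigma+1)^j}.$$
Hence $|\nu(w)-\nu_0(w)|\le\nu_0(w)$. By Lemma 1, $\sum_w\nu(w)[v\preceq w]=2^{-|v|}+\xi(v)$. Taking $v=\varepsilon$ shows that $\nu$ has total mass 1. □

### 3.2 Blocks with Constant Expected Progress

Fix $n$ and $h$, and put
$$K=(\sigma+1)(2\sigma+1)^q,\qquad \eta=\frac1{2K},\qquad L=\lfloor\log_Kn\rfloor.$$
Then $\eta\le1/30$ and $\eta q\le1/2$. For an infinite string $x$, define
$$h_i=h(x[i..i+q-1]),\qquad g_i=2h_i-h_{i+1},\qquad c_i=1-\eta g_i.$$
We call $c_i$ the cost of position $i$. Since $-1\le g_i\le2$, we have $0<c_i\le31/30$.

**Lemma 3.** *There is a random string $W$, with distribution $\nu\le2\nu_0$, such that the following holds for every infinite string $x$. Let $Z$ be the length of the longest prefix of $x$ that is a subsequence of $W$, and let $G=c_1+\dots+c_Z$. Then*
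$$|\mathbb EG-1|\le\frac1{2n},\qquad\text{and}\qquad \mathbb Ee^{\lambda(G-\mathbb EG)}\le e^{16\lambda^2}\quad\text{for }|\lambda|\le\tfrac14.$$

*Proof.* Put $\xi_1=\eta h_1$ and $\xi_{j+1}=\eta g_{jq}\,\xi_j$. Then $\xi_j$ depends only on $x[1..jq]$, and $|\xi_j|\le K^{-j}/2$. We may therefore define $\xi(x[1..jq])=\xi_j$ for all $x$ and $1\le j\le L$. Let $\xi$ vanish on all other strings. Lemma 2 applies, because
$$\sum_{j\ge1}\frac{(2\sigma+1)^{jq}}{2K^j}=\frac1{2\sigma}\le\frac1{\sigma+1}.$$
Let $W$ be the string it provides. Then
$$\mathbb EG=\sum_{i\ge1}c_i\Pr(x[1..i]\preceq W)=\sum_{i\ge1}2^{-i}c_i+\sum_{j=1}^L\xi_jc_{jq}.$$
Both sums telescope. Indeed, $\sum_i2^{-i}g_i=h_1$ and $\xi_jc_{jq}=\xi_j-\xi_{j+1}$. Hence
$$\mathbb EG=(1-\eta h_1)+(\xi_1-\xi_{L+1})=1-\xi_{L+1}.$$
The first claim follows from $K^{L+1}>n$.

Since $\nu\le2\nu_0$, we have $\Pr(Z=\ell)\le2^{-\ell}$. Also $0\le G\le31Z/30$ and $e^{31/120}<1.3$. Thus
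$$\tfrac12\,\mathbb E\left[G^2e^{G/4}\right]\le\tfrac12\left(\tfrac{31}{30}\right)^2\sum_{\ell\ge0}\ell^2(0.65)^\ell<16.$$
The inequality $e^y\le1+y+y^2e^{|y|}/2$ now gives $\mathbb Ee^{\lambda G}\le\exp(\lambda\mathbb EG+16\lambda^2)$. □

For a finite string $v$, let $cost(v)=|v|-\eta F_h(v)$.

**Lemma 4.** *Let $p=W_1\cdots W_t$ consist of $t\le n$ independent copies of $W$, and let $0\le z\le8n$. For every string $v$,*
$$\begin{aligned}cost(v)\le t-z-1&\ \Longrightarrow\ \Pr(v\not\preceq p)\le e^{-z^2/(64n)},\\ cost(v)\ge t+z+1&\ \Longrightarrow\ \Pr(v\preceq p)\le e^{-z^2/(64n)}.\end{aligned}$$

*Proof.* Extend $v$ to an infinite string $x$, and let $C(i)=c_1+\dots+c_i$. Then
$$C(|v|)=|v|-\eta\Big(\sum_{i\le|v|}h_i+h_1-h_{|v|+1}\Big),$$
so $|C(|v|)-cost(v)|\le\eta q\le1/2$.

Let $I_j$ be the length of the longest prefix of $x$ that is a subsequence of $W_1\cdots W_j$. Greedy embedding shows that $I_j-I_{j-1}$ is the variable $Z$ for the block $W_j$ and the suffix of $x$ after position $I_{j-1}$. Therefore Lemma 3 applies to $G_j=C(I_j)-C(I_{j-1})$, conditionally on the earlier blocks. Put
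$$M=\sum_{j=1}^t\big(G_j-\mathbb E[G_j\mid W_1,\dots,W_{j-1}]\big).$$
Then $|C(I_t)-t-M|\le1/2$, and $\mathbb Ee^{\lambda M}\le e^{16\lambda^2n}$ for $|\lambda|\le1/4$. Markov's inequality with $\lambda=\pm z/(32n)$ bounds each of $\Pr(M\ge z)$ and $\Pr(M\le-z)$ by $e^{-z^2/(64n)}$.

Since $C$ is strictly increasing, $v\preceq p$ holds exactly when $C(I_t)\ge C(|v|)$. Both claims follow. □

### 3.3 Proof of Theorem 1

Take $p$ from Lemma 4 with $t=\lfloor n(1-\eta\theta)\rfloor$. The mean length under $\nu_0$ is $\sigma$, so $\mathbb E|p|\le2\sigma n$.

Let $s\in\Sigma^n$. We may assume $\beta n\ge1/2$, since otherwise $2e^{-\beta^2n}>1$. We have
$$cost(s)-t=\eta n(\theta-\bar h(s))+\rho,\qquad 0\le\rho\le3/2,$$
and $\eta|\theta-\bar h(s)|=32\beta$. Put $z=16\beta n$, so that $8\le z\le8n$.

If $\bar h(s)>\theta$, then $cost(s)\le t-z-1$. Lemma 4 gives $\Pr(s\not\preceq p)\le e^{-4\beta^2n}$.

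Suppose $\bar h(s)<\theta$, and let $r=\lfloor\beta^3n\rfloor$. If $lcseq(p,s)\ge(1-\beta^3)n$, then $v\preceq p$ for some $v$ obtained from $s$ by $r$ deletions. One deletion creates at most $q-1$ new $q$-grams, so it lowers the cost by at most $1+\eta q\le2$. Every such $v$ therefore has
$$cost(v)\ge t+30\beta n\ge t+z+1.$$
The number of choices for $v$ is at most $(e/\beta^3)^{\beta^3n}\le e^{3\beta^2n}$, using $1+\ln(1/\beta)\le1/\beta$. Lemma 4 and the union bound give failure probability at most $e^{-\beta^2n}$.

It remains to draw $W$. The expansions (1) for all $u$ in the support of $\xi$ have at most $\sum_{j=1}^L(2\sigma)^{jq}\le2n$ terms in total. Moreover, $\nu=\nu_0$ outside the set $U$ of strings of length at most $Lq$, and $|U|\le2n$. Tabulate $\nu$ on $U$ and draw from $\nu_0$. If the result lies in $U$, replace it by a draw from $\nu$ conditioned on $U$. Since $\nu(U)=\nu_0(U)$, this produces $\nu$. □

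A random threshold turns $\bar h$ into an acceptance probability.

**Corollary 1.** *Choose $\theta$ uniformly from $\{1/n,2/n,\dots,1\}$, and then draw $p$ as in Theorem 1. For every $s\in\Sigma^n$,*
$$\big|\Pr(s\preceq p)-\bar h(s)\big|\le4B_q/\sqrt n.$$

*Proof.* Given $\theta$, the probability differs from $[\theta<\bar h(s)]$ by at most $2\exp(-n(\theta-\bar h(s))^2/B_q^2)$. Comparison with the Gaussian integral bounds the mean of this error by $2/n+2\sqrt\pi B_q/\sqrt n$. Finally, $\Pr(\theta<\bar h(s))$ is within $1/n$ of $\bar h(s)$, and $B_q\ge960$. □

## 4 Finding Best String Classifiers

### 4.1 Sets with a Margin

**Theorem 2.** *Let $S,T\subseteq\Sigma^n$ have $q$-gram margin $\gamma$, let $m=|S|+|T|$, and suppose that*
$$n\ge(B_q/\gamma)^2\ln(4m).$$
*Given $S$, $T$ and $q$, one can find in expected polynomial time a string $p$ with $|p|\le8\sigma n$ such that $lcseq(p,s)=n$ for all $s\in S$, and $lcseq(p,s)<(1-(\gamma/B_q)^3)n$ for all $s\in T$.*

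*Proof.* Maximizing the margin over $h$ and $\theta$ is a linear program with $\sigma^q+2\le n$ variables. Replacing $\gamma$ by the optimum only strengthens the conclusion. Draw $p$ from Theorem 1 for an optimal solution.

The probability that some example violates its required bound is at most $2m\exp(-n\gamma^2/B_q^2)\le1/2$. The probability that $|p|>8\sigma n$ is at most $1/4$. Check the conditions by dynamic programming, and repeat until they hold. □

The window-accumulated measure allows unequal lengths and much shorter classifiers. By a *hidden Markov source* we mean a function of a stationary irreducible Markov chain with finitely many states.

**Corollary 2.** *Fix two disjoint finite families of hidden Markov sources. There is a constant $C$ with the following property. Let the positive and negative examples be emitted by sources of the first and second family, respectively. Suppose that their lengths are fixed, sum to $N\ge2$, and are all at least $d\ge C\ln N$. With probability at least $1-1/N$, there is a perfect classifier $\langle p,d\rangle$ under $wlcseq^d$ with $|p|\le8\sigma d$, and it can be found in expected polynomial time.*

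*Proof.* Distinct ergodic sources are mutually singular. Hence, for some $q$, a set $A\subseteq\Sigma^q$ has probability at least $3/4$ under every positive source and at most $1/4$ under every negative source. Let $h$ be its indicator.

The $q$-tuples of consecutive states form an irreducible finite Markov chain. By the large deviation bound for such chains [14, Section 3.1], the value of $\bar h$ on a length-$d$ substring deviates from its mean by more than $1/8$ with probability at most $c_1e^{-c_2d}$. Here $c_1,c_2>0$ depend only on the families.

For large $C$, with probability at least $1-1/N$ no such deviation occurs in any example. Apply Theorem 2, with $\gamma=1/8$, to the sets of length-$d$ substrings of the positive and negative examples. □

### 4.2 Arbitrary Stationary Sources

**Theorem 3.** *Let $P,Q$ be stationary and let $f$ be continuous and convex. For all $1\le q\le n$,*
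$$f_q^*-\omega(4B_q/\sqrt n)\ \le\ \max_p\ score_n(p)\ \le\ f_n^*.$$
*For $q=\lfloor\frac14\log_{2\sigma+1}n\rfloor$ the error term is $\omega(O(n^{-1/4}))$. In particular,*
$$\lim_{n\to\infty}\ \max_p\ score_n(p)=f^*.$$

*Proof.* The upper bound holds by definition. Let $A\subseteq\Sigma^q$, let $h$ be its indicator, and draw $p$ as in Corollary 1. Let $x_p$ and $y_p$ be the probabilities that $\langle p,n\rangle$ accepts a length-$n$ string from $P$ and from $Q$.

By stationarity, the mean of $\bar h$ is $P(A)$ under $P$ and $Q(A)$ under $Q$. Thus $\mathbb Ex_p$ and $\mathbb Ey_p$ are within $4B_q/\sqrt n$ of $P(A)$ and $Q(A)$. Jensen's inequality gives
$$\mathbb E\,score_n(p)\ge f(\mathbb Ex_p,\mathbb Ey_p)\ge f(P(A),Q(A))-\omega(4B_q/\sqrt n). \tag{2}$$
Choose $A$ of maximum score. The limit follows from $f_q^*\to f^*$. □

The limit can be reached from examples, without knowing the sources. The *sample score* of a classifier is $f$ applied to the accepted fractions of the positive and negative examples.

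**Theorem 4.** *For every continuous convex $f$ there is a randomized algorithm, running in expected polynomial time, with the following property. Let $P,Q$ be any stationary sources. Given $m$ independent strings of length $n$ from each, the algorithm outputs $p$ such that $score_n(p)\to f^*$ in probability as $\min(m,n)\to\infty$.*

*If also $m/(n^{\sigma-1}\log n)\to\infty$, then with probability $1-o(1)$ the sample score of $\langle p,n\rangle$ is within $o(1)$ of the maximum over all classifiers under $lcseq$.*

*Proof.* Let $q=\max\{1,\lfloor\frac14\log_{2\sigma+1}\min(m,n)\rfloor\}$. Let $\hat P,\hat Q$ be the empirical distributions of the length-$q$ prefixes. Find $A\subseteq\Sigma^q$ maximizing $f(\hat P(A),\hat Q(A))$. This takes polynomial time: process the elements of $\Sigma^q$ in turn, recording which of the $(m+1)^2$ pairs of counts are attainable. Output the string of Corollary 1 for the indicator of $A$.

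Let $\Delta$ be the sum of the total variation distances from $\hat P$ to $P$ and from $\hat Q$ to $Q$ on $\Sigma^q$. By the Cauchy–Schwarz inequality, $\mathbb E\Delta\le\sqrt{\sigma^q/m}\to0$. The score of $A$ is at least $f_q^*-2\omega(\Delta)$. Applying (2) conditionally on the examples gives
$$\mathbb E\,score_n(p)\ge f_q^*-2\,\mathbb E\omega(\Delta)-\omega(4B_q/\sqrt n)\longrightarrow f^*.$$
Since $score_n(p)\le f^*$ always holds, the first claim follows.

On $\Sigma^n$, a classifier $\langle p',k\rangle$ is determined by $\min(k,n+1)$ and the set of subsequences of $p'$ of length at most $n$. There are $2^{O(n^{\sigma-1}\log n)}$ such sets [15]. Under the additional hypothesis, Hoeffding's inequality and the union bound show that, with probability $1-o(1)$, all sample scores are within $o(1)$ of the true scores. The true scores are at most $f^*$, which proves the second claim. □

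### 4.3 Periodic Classifiers

For a stationary source $P$, a string $w$ and an integer $N\ge1$, define
$$\Gamma_P(w,N)=\lim_{r\to\infty}\frac{\mathbb E\,lcseq(w^r,X[1..rN])}{rN},\qquad X\sim P.$$
The limit exists by superadditivity. Bukh and Cox [16] studied these analogues of the Chvátal–Sankoff constant for the uniform memoryless source. We show that they determine an ergodic source.

**Theorem 5.** *If $P\ne Q$ are stationary and ergodic, then $\Gamma_P(w,N)>\Gamma_Q(w,N)$ for some $w$ and $N$.*

*Proof.* Choose $q$ and $u\in\Sigma^q$ with $P(u)>Q(u)$, and let $h$ be the indicator of $u$. Put
$$\theta=\frac{P(u)+Q(u)}2,\qquad\gamma=\frac{P(u)-Q(u)}4,\qquad\delta=(\gamma/B_q)^3.$$
Draw $w$ from Theorem 1 with $n=N$, and let $D(v)=|v|-lcseq(w,v)$. Then $D\ge0$ and $D(vv')\ge D(v)+D(v')$. Appending a character increases $D$ by at most 1.

Let $X\sim P$ and $Y\sim Q$, and cut $Y$ into segments of length $N$. Call a segment *bad* if some length-$N$ substring $v$ starting in it has $D(v)<\delta N$. For fixed $w$, let $\alpha_1=\Pr(X[1..N]\not\preceq w)$, and let $\alpha_2$ be the probability that the first segment is bad.

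By the ergodic theorem, $u$ almost surely occurs $iQ(u)+o(i)$ times in $Y[1..i]$. So with probability tending to 1 as $N\to\infty$, all length-$N$ substrings starting in the first segment have $\bar h\le\theta-\gamma$. Likewise $\bar h(X[1..N])\ge\theta+\gamma$. Theorem 1 and a union bound over these $N+1$ strings show that $\mathbb E_w(\alpha_1+\alpha_2)\to0$. Fix $N$ and $w$ with $\alpha_1+\alpha_2<\delta^2/2$. Superadditivity gives $\Gamma_P(w,N)\ge1-\alpha_1$.

An optimal alignment with $w^r$ cuts $Y[1..rN]$ into $r$ pieces whose $D$-values sum to $rN-lcseq(w^r,Y[1..rN])$. Suppose that $b$ of the first $r$ segments are bad, and remove them. This leaves at most $r+b$ pieces, of total length $(r-b)N$, and does not increase the sum. Each remaining piece $v$ satisfies
$$D(v)\ge\tfrac\delta2\big(|v|-(1-\delta)N\big).$$
Indeed, if $|v|\ge N$, then $D(v)\ge\lfloor|v|/N\rfloor\delta N\ge\delta|v|/2$. If $0<|v|<N$, extending $v$ within $Y$ to length $N$ gives $D(v)\ge\max\{0,|v|-(1-\delta)N\}$.

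The sum is therefore at least $\frac\delta2N(\delta r-2b)$. Since $\mathbb Eb=\alpha_2r$,
$$\Gamma_Q(w,N)\le1-\delta^2/2+\delta\alpha_2<1-\alpha_1.\qquad\square$$

## 5 Limits of Classifiers and Patterns

We first show that the order $q=\Theta(\log n)$ in Theorem 3 cannot be improved.

**Theorem 6.** *Fix $\delta>0$ and let $q=\lceil(1+\delta)\log_2n\rceil$. For every sufficiently large $n$ there are stationary sources $P,Q$ with the following properties. Some $A\subseteq\Sigma^q$ has $P(A)=1$ and $Q(A)=0$. On strings of length $n$, the acceptance probabilities under $P$ and $Q$ differ by at most $n^{-\delta/3}$ for every classifier under $lcseq$ or any $wlcseq^d$.*

*Proof.* The binary strings of length $q$ form at least $2^q/q$ classes under rotation. Each class defines a stationary source, which repeats a uniformly random member forever. Arrange these sources into $N=\Omega(n^{1+\delta}/\log n)$ disjoint pairs. In each pair, let an independent fair coin make one source positive and the other negative. Let $P$ and $Q$ be the resulting uniform mixtures. The first $q$ characters identify the class, which gives $A$.

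For fixed $E\subseteq\{0,1\}^n$, the difference $P(E)-Q(E)$ is an average of $N$ independent mean-zero variables in $[-1,1]$. By Hoeffding's inequality, its absolute value exceeds $n^{-\delta/3}$ with probability at most $2\exp(-Nn^{-2\delta/3}/2)$.

The behavior of a classifier on $\{0,1\}^n$ depends only on $\min(k,n+1)$, $\min(d,n)$, and the binary subsequences of $p$ of length at most $n$. These subsequences are unchanged if we delete the nonbinary characters, shorten each run to length at most $n$, and keep only the first $2n$ runs. Thus only $2^{O(n\log n)}$ sets $E$ arise. The union bound completes the proof. □

For patterns, the conclusion of Theorem 3 fails even for fixed sources.

**Theorem 7.** *For every $r\ge1$ there are mutually singular sources $P,Q$, each a uniform mixture of $r$ memoryless binary sources, with the following property. On strings of length $n$, the matching probabilities under $P$ and $Q$ differ by at most $1/r+o(1)$, uniformly over all episode patterns.*

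*Proof.* Let $R_y$ emit independent bits equal to 1 with probability $y\in(0,1)$. Put $y_i=i/(2r+1)$ for $1\le i\le2r$. Let $P$ mix the sources $R_{y_i}$ with odd $i$, and let $Q$ mix those with even $i$. The limiting frequency of 1 separates $P$ from $Q$.

Consider any sequence of patterns $\langle p_n,d_n\rangle$. We may assume that $p_n$ is binary, with $a_n$ ones and $b_n$ zeros, and that $1\le|p_n|\le d_n\le n$. Let $M_n(y)$ be the matching probability under $R_y$. It suffices to treat a subsequence along which all $M_n(y_i)$ converge and
$$a_n/d_n\to a,\qquad b_n/d_n\to b,\qquad(\ln n)/d_n\to\lambda\in[0,\infty].$$
We claim that there is an interval $Y$ such that $M_n(y)\to0$ outside $Y$ and $M_n(y)\to1$ in its interior.

Let $\pi_n(y)$ be the probability that $p_n$ is a subsequence of the first $d_n$ bits. Then
$$1-(1-\pi_n)^{\lfloor n/d_n\rfloor}\le M_n\le n\pi_n. \tag{3}$$
If $\lambda=\infty$, then $\pi_n\ge\min(y,1-y)^{d_n}=n^{-o(1)}$, and the claim holds with $Y=(0,1)$.

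Otherwise $d_n\to\infty$. Greedy embedding gives $\pi_n=\Pr(\tau_n\le d_n)$, where $\tau_n$ is a sum of independent geometric variables, $a_n$ of mean $1/y$ and $b_n$ of mean $1/(1-y)$. Define
$$J_z(y)=a\ln\Big(1+\frac zy\Big)+b\ln\Big(1+\frac z{1-y}\Big)-\ln(1+z),\qquad I(y)=\sup_{z\ge0}J_z(y).$$
The Cramér–Chernoff estimate [14, Chapter 2], with tilting factor $(1+z)^{-\tau_n}$, gives $(\ln\pi_n)/d_n\to-I(y)$. In the boundary case $a+b=1$, the lower bound follows directly from $\pi_n\ge y^{a_n}(1-y)^{b_n}$, which matches the limit $J_\infty$ of $J_z$.

Each $J_z$ is convex in $y$, so $Y=\{y:I(y)\le\lambda\}$ is an interval. Outside $Y$, (3) gives $M_n\to0$. Let $y$ be an interior point of $Y$.

- If $\lambda=0$, differentiating at $z=0$ shows that $a/y'+b/(1-y')\le1$ for all $y'\in Y$. The left side is zero or strictly convex, so the inequality is strict at $y$. Chebyshev's inequality gives $\pi_n(y)\to1$.
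- If $\lambda>0$, then $I(y)<\lambda$. Otherwise $J_z(y)=\lambda$ for some $z\in(0,\infty]$, and the strictly convex function $J_z\le I$ would have a local maximum at $y$. Hence $\pi_n(y)\lfloor n/d_n\rfloor\to\infty$.

In both cases (3) gives $M_n(y)\to1$, which proves the claim.

The limits of $M_n(y_1),\dots,M_n(y_{2r})$ thus form a unimodal sequence in $[0,1]$. Such a sequence is a convex combination of indicators of possibly empty intervals. Its alternating sum therefore has absolute value at most 1. Dividing by $r$ gives the theorem. □

By Theorem 3, applied with $f(x,y)=x-y$, LCSeq classifiers separate these same sources with error tending to zero.

## 6 Discussions

For long strings from fixed stationary sources, restricting the classifier to one string costs nothing in the limit. No richer family can improve the limiting score, and the NP-hardness of exact optimization does not prevent that score from being reached efficiently.

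Stationarity cannot simply be dropped. For even $n$, no classifier under $lcseq$ accepts $0^n$ and $1^n$ while rejecting both $0^{n/2}1^{n/2}$ and $1^{n/2}0^{n/2}$. Its string would contain $k$ zeros and $k$ ones. If 0, say, is the first to occur $\lceil k/2\rceil$ times, then $0^{\lceil k/2\rceil}1^{\lfloor k/2\rfloor}$ is a subsequence of it.

Our constants are large. For DNA we have $B_q=320\cdot9^q$, so the bounds give no practical guarantee at ordinary sequence lengths. The best constant in $q=\Theta(\log n)$, and the performance of the construction on real data, remain open.
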